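\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[body={15.5cm,21cm}, top=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks[2]
\begin{document}

\title{The number of optimal switches for diagonally quadratic BSDE\\ with oblique reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often an optimal strategy switches in the problem attached to a diagonally quadratic BSDE with oblique reflection, and how much is lost if only $m$ switches are allowed. The value process is bounded, and the switching costs are positive constants obeying the triangle inequality. If this inequality is strict and the generators do not depend on the unknowns, the number of switches after the first is dominated by a Poisson variable in increasing convex order, and we find the worst-case loss up to a factor $1+O(1/m)$. If the generators are semiconcave in $z$ up to a Lipschitz term and differ between modes by $O(1+|z|^\alpha)$ with $\alpha<2$, the loss is at most $C^{m+1}(m!)^{-(1-\alpha/2)/\ell}$, where $\ell$ is determined by the geodesics of the cost matrix. This exponent is attained for every such $\alpha$ and every cost matrix. Without semiconcavity the exponent remains positive but can be arbitrarily small. We apply the results to risk-sensitive switching of functional SDEs.
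\end{abstract}

\textbf{MSC-classification}: 60H10, 93E20, 60E15.

\section{Introduction}
On a Brownian filtration with finite horizon $T$, consider the obliquely reflected backward stochastic differential equation (RBSDE)
\begin{equation}\label{BSDE}
\begin{cases}
Y_i(t)=\xi_i+\int_t^Tg_i(s,Y_i(s),Z_i(s))ds-\int_t^TdK_i(s)-\int_t^TZ_i(s)dW(s),\\
Y_i(t)\leq \min_{j\neq i}\{Y_j(t)+k_{i,j}\},\\
\int_0^T\big(Y_i(s)-\min_{j\neq i}\{Y_j(s)+k_{i,j}\}\big)dK_i(s)=0,\qquad i=1,\ldots,n,
\end{cases}
\end{equation}
where $\xi$ is bounded and $g_i$ grows at most quadratically in $Z_i$. The component $Y_i$ is the minimal cost for a controller who starts in mode $i$ and pays $k_{j,l}$ for each passage from $j$ to $l$. We ask how heavy the tail of the number $N$ of optimal switches can be, and how large the loss $L_m$ of a controller restricted to $m$ switches can be.

For Lipschitz generators, \eqref{BSDE} was solved by Hu and Tang \cite{HT} and by Hamad\`ene and Zhang \cite{HZ}. Luo and Zhu \cite{LZ} treated $g_i=h_i(t,y)+f(t,z)$ with a quadratic $f$ common to all modes. The usual information on $N$ is a moment bound, obtained by reading the accumulated switching cost off the equation; see \cite{HT,GKP}. With bounded data this argument gives an exponential tail. In the classical case $g_i=h_i(t)$, the loss $L_m$ is the error after $m$ steps of iterated optimal stopping; see \cite{CL,DHP} and \cite[Lemma 6.2]{Ma}. The best general estimates we know for iterations of this kind are geometric. They go back to Hanouzet and Joly \cite{HJ}; see \cite[Proposition 4.1]{RZ} for discounted Markovian systems.

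Our question comes from \cite{LZ}, where $N$ is asserted to be essentially bounded.\footnote{All references to \cite{LZ} concern the preprint of November 2021.} That assertion fails, but in the setting of \cite{LZ} the tail of $N$ turns out to be lighter than any exponential. In the classical case, if the running costs differ by at most $\Lambda$ and the triangle inequality for $k$ holds with a margin $\delta>0$, we prove
\[
L_m\le \delta\,\frac{\mu^{m+1}}{(m+1)!},\qquad \mu=\frac{\Lambda T}{\delta},
\]
and we show that the worst case is asymptotic to $e^{-\mu}$ times this bound as $m\to\infty$. For a bounded solution of \eqref{BSDE} with semiconcave generators, the worst-case rate is
\[
L_m=\exp\Big(-\frac{1-\alpha/2}{\ell}\,m\log m+O(m)\Big).
\]
Here $\alpha<2$ is the growth exponent of $g_i-g_j$ in $z$, and $\ell\ge1$ is an explicit invariant of the costs, equal to $1$ exactly when the triangle inequality is strict. For $\ell=1$, up to geometric factors, switching the running cost gives $1/m!$ and switching the drift gives $1/\sqrt{m!}$. Switching the risk aversion ($\alpha=2$) gives only geometric decay.

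The mechanism is the following. After a switch from $i$ to $j$, the nonnegative slack $Y_j+k_{i,j}-Y_i$ vanishes. Under the strict triangle inequality it must reach $\delta$ before the next switch. If its drift is at most $\Lambda$, it does so within time $t$ with probability at most $\Lambda t/\delta$, whatever its volatility. For general costs we apply this to whole geodesic pieces of the path of modes. Semiconcavity allows the slack and the loss to be estimated under the same measure. For the general lower bounds we construct solutions of \eqref{BSDE} forward in time.

Section 2 states the main results. Subsection 2.1 contains two lemmas, and subsections 2.2--2.4 prove the three theorems. Section 3 treats risk-sensitive switching.

\section{The number of optimal switches}
Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\cF_t)$, and let $n\geq2$. We write $\Pi_x$ for a Poisson variable with mean $x$, and $dX\le dX'$ if $X'-X$ is non-decreasing. Positive constants $c,C$ may change from line to line and never depend on $m$.

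For $\beta\cdot W\in BMO$, put $dP^\beta=\mathcal E_T(\beta\cdot W)dP$ and $W^\beta=W-\int_0^\cdot\beta\, ds$. We use the following facts from \cite[Chapters 2 and 3]{Ka}. Suppose that $\beta\cdot W$, $\beta'\cdot W$ and $Z\cdot W$ have $BMO$ norm at most $B$. Then $P^\beta$ is a probability equivalent to $P$, and there are $C$ and $\vartheta>0$, depending only on $B$, such that
\begin{equation}\label{Kaz}
\|Z\cdot W^\beta\|_{BMO(P^\beta)}\le C,\qquad P^{\beta'}(\Gamma)\le C\,P^\beta(\Gamma)^\vartheta\quad\text{for all }\Gamma\in\cF_T .
\end{equation}

Fix $\gamma>0$ and $\alpha\in[0,2]$, and set $\nu=1-\alpha/2$ and $\delta_{i,j,l}=k_{i,j}+k_{j,l}-k_{i,l}$. Conditions (A1)--(A3) below are assumed throughout, and the others only where stated.
\begin{itemize}
\item[(A1)] $\xi$ is bounded and $\cF_T$-measurable, and $\xi_i\le\xi_j+k_{i,j}$. Each $g_i(\cdot,y,z)$ is predictable, $|g_i(t,0,0)|\le\gamma$, and
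\[
|g_i(t,y,z)-g_i(t,y',z')|\le\gamma|y-y'|+\gamma(1+|z|+|z'|)|z-z'|.
\]
\item[(A2)] $k_{i,i}=0$, and $k_{i,j}>0$ for $i\ne j$.
\item[(A3)] $\delta_{i,j,l}\ge0$ for all $i,j,l$.
\item[(A4)] $\delta_{i,j,l}>0$ whenever $i\ne j$ and $j\ne l$.
\item[(A5)] $|g_i(t,0,z)-g_j(t,0,z)|\le\gamma(1+|z|^\alpha)$ for all $i,j$.
\item[(A6)] There are $\pi_i(t,y,z)\in\mathbb R^d$, jointly measurable and predictable, with $|\pi_i|\le\gamma(1+|z|)$ and
\[
g_i(t,y,z+v)-g_i(t,y,z)\le\pi_i(t,y,z)\cdot v+\gamma(|v|+|v|^2).
\]
\end{itemize}
For $\alpha=2$, (A5) follows from (A1) after enlarging $\gamma$. Condition (A6) is semiconcavity up to a Lipschitz term. It holds for Lipschitz generators with $\pi_i=0$, for generators with a Lipschitz gradient in $z$, and for sums of these.

By a \emph{solution} of \eqref{BSDE} we mean an adapted triple with $Y$ bounded and continuous, $K_i$ continuous and non-decreasing from $0$, and $\int_0^T|Z|^2ds<\infty$. It\^o's formula for $e^{CY_i}$ with $C$ large then shows that $Z\cdot W\in BMO$, with norm bounded in terms of $n,\gamma,T$ and $\|Y\|_\infty$. The upper bounds in this section concern any given solution. A solution exists when $g_i=h_i(t,y)+f(t,z)$ by \cite[Theorem 2.6]{LZ}, and in the model of Section 3.

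\begin{definition}
A strategy $a$ from mode $a_0$ consists of stopping times $0=\tau_0\le\tau_1\le\cdots$ with values in $[0,T]\cup\{\infty\}$ and $\cF_{\tau_j}$-measurable modes $a_j\ne a_{j-1}$, such that $N^a=\#\{j\ge1:\tau_j\le T\}$ is a.s.\ finite. Let $a(s)$ be the right-continuous current mode and $A(s)=\sum_{j\ge1}k_{a_{j-1},a_j}\ind_{\{\tau_j\le s\}}$. The strategy is admissible if
\begin{equation}\label{switched}
U(s)=\xi_{a(T)}+A(T)-A(s)+\int_s^Tg_{a(r)}(r,U(r),V(r))dr-\int_s^TV(r)dW(r)
\end{equation}
has a solution with $U$ bounded and $V\cdot W\in BMO$. Its cost is then $J(a)=A(0)+U(0)$. It is optimal if it minimizes $J$ over the admissible strategies from $a_0$.
\end{definition}

The pair $(U,V)$ is unique by linearization. If $N^a$ is bounded, then $a$ is admissible, because the equation for $U+A$ is a scalar quadratic BSDE with bounded data \cite[Theorem 2.2]{BE}. Lemma \ref{lem:regret} shows that $\min J=Y_{a_0}(0)$. The loss from a budget of $m$ switches is
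\[
L_m=\inf\{J(a):N^a\le m\}-Y_{a_0}(0).
\]

Two quantities describe the costs. The first is $\delta$, the smallest positive value among the $\delta_{i,j,l}$. For the second, call a chain $p_0,\ldots,p_s$ of modes with $p_{r-1}\ne p_r$ a \emph{geodesic} if $\sum_rk_{p_{r-1},p_r}=k_{p_0,p_s}$. Segments of geodesics are geodesics, so a geodesic repeats no mode. For $i\neq j$, let $\ell_{i,j}\le n-1$ be the largest number of steps of a geodesic from $i$ to $j$. Define
\begin{equation}\label{ell}
\ell=\max\ \frac1s\sum_{r=1}^s\ell_{i_{r-1},i_r},
\end{equation}
where the maximum is over all cycles $i_0,i_1,\ldots,i_s=i_0$ through $s\ge2$ distinct modes.

Our first theorem identifies the Poisson law as the extremal one.

\begin{theorem}\label{thm:poisson}
Assume (A4) and $g_i=h_i(t,y)+f(t,z)$. Let $\Lambda>0$ satisfy $h_i(t,Y_i(t))-h_j(t,Y_j(t))\le\Lambda$ for all $i,j$, and put $\mu=\Lambda T/\delta$.
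\begin{itemize}
\item[(i)] For every optimal $a$ there is a probability $\tilde P\sim P$, equal to $P$ if $f=0$, such that
\begin{equation}\label{icx}
\tilde E\big[\phi\big((N^a-1)^+\big)\big]\le E[\phi(\Pi_\mu)]
\end{equation}
for all non-decreasing convex $\phi:\{0,1,\ldots\}\to[0,\infty)$.
\item[(ii)] Consider all such problems with $g_i=h_i(t)$ and a given $\mu$. The supremum over them of the left side of \eqref{icx} equals the right side. For $m\ge1$, the supremum $\mathcal L_m(\mu)$ of $L_m/\delta$ satisfies
\begin{equation}\label{exact}
\mathcal L_m(\mu)\le\frac{\mu^{m+1}}{(m+1)!},\qquad
\exp\Big(-\frac{(1+\mu)e^\mu-1}{m+2}\Big)\le\frac{\mathcal L_m(\mu)}{P(\Pi_\mu=m+1)}\le\Big(1-\frac\mu{m+1}\Big)^{-3},
\end{equation}
where the last inequality requires $m+1>\mu$.
\end{itemize}
\end{theorem}

The next two theorems allow general costs and mode-dependent nonlinearities. We abbreviate $Y_{a(s)}(s)$ to $Y_a$, and similarly for other indexed quantities.

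\begin{theorem}\label{thm:upper}
Assume (A5), let $(Y,Z,K)$ be a solution of \eqref{BSDE}, and let $a$ be optimal. The following hold for all $m\ge0$, with constants depending only on $n,k,T,\gamma,\alpha$ and $\|Y\|_\infty$.
\begin{itemize}
\item[(i)] If $\alpha<2$ and (A6) holds, then, with $P^*=P^{\pi_a(\cdot,Y_a,Z_a)}$,
\[
L_m+P^*(N^a>m)\le C^{m+1}(m!)^{-\nu/\ell}.
\]
\item[(ii)] If $\alpha<2$, then $L_m+P(N^a>m)\le C^{m+1}(m!)^{-\theta}$ for some $\theta>0$.
\item[(iii)] If $\alpha=2$, then $L_m+P(N^a>m)\le Ce^{-cm}$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $T>0$.
\begin{itemize}
\item[(i)] Let $d=1$, $\alpha\in[0,2]$ and $\kappa\ge0$, and let $k$ be any matrix satisfying (A2) and (A3). Let $\psi:\mathbb R\to\mathbb R$ have a Lipschitz derivative, with $|\psi(z)|\le C(1+|z|^\alpha)$ and $\psi(z)=z^\alpha$ for $z\ge1$. There are bounded predictable processes $H_i$, a bounded $\xi$ and an initial mode such that \eqref{BSDE} with
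\[
g_i(t,z)=H_i(t)\psi(z)+\tfrac\kappa2z^2
\]
has a solution and, for every optimal $a$ and all $m\geq 0$,
\[
\min\{L_m,\ P(N^a>m),\ P^*(N^a>m)\}\ge c^{m+1}(m!)^{-\nu/\ell}.
\]
These data satisfy (A1), (A5) and (A6) for some $\gamma$, with $\pi_i=\partial_zg_i$.
\item[(ii)] Let $n=d=2$, $k_{1,2}=k_{2,1}=\frac12$ and $\theta>0$. There are bounded predictable $H_i$ and a bounded $\xi$ such that \eqref{BSDE} with $g_i(t,z)=H_i(t)+|z^{(1)}z^{(2)}|$ has a solution and, from mode $1$, $L_m\ge c^{m+1}(m!)^{-\theta}$ for all $m\geq0$.
\end{itemize}
\end{theorem}

\begin{remark}
We have $\ell=1$ if and only if (A4) holds. For $k_{i,j}=|i-j|$ we have $\ell=n-1$. For a plant of $u$ on/off units with additive positive start-up and shut-down costs, $\ell=u$. The choices $\psi=1,z,z^2$ correspond to switching the running cost, the drift and the risk aversion.
\end{remark}

\begin{remark}
With $\psi=1$, $\kappa=0$ and two modes, Theorem \ref{thm:lower}(i) gives a problem in the class of \cite{LZ} in which no optimal strategy has a bounded number of switches. Thus \cite[Theorem 2.8(ii)]{LZ} does not hold as stated. The step that fails is the essential boundedness of $\sum_j|Y(\tau_j)-Y(\tau_{j-1})|$. The value is still the infimum over strategies with boundedly many switches, since $L_m\to0$.
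\end{remark}

\begin{remark}
By Theorem \ref{thm:lower}(ii), condition (A6) cannot be dropped from Theorem \ref{thm:upper}(i). We do not determine the best $\theta$ in Theorem \ref{thm:upper}(ii) as a function of the data. Our examples are path-dependent and irregular, and we claim no lower bound for smooth Markovian models.
\end{remark}

\subsection{Regret and geodesic legs}
Let $D_{i,j}=Y_j+k_{i,j}-Y_i\ge0$. The \emph{regret} of a strategy $a$ is the non-decreasing process
\[
R(s)=\int_0^sdK_{a(r)}(r)+\sum_{j\ge1}D_{a_{j-1},a_j}(\tau_j)\ind_{\{\tau_j\le s\}}.
\]
Summing \eqref{BSDE} between the switching times gives
\begin{equation}\label{along}
Y_a(s)+A(s)=Y_{a_0}(0)+R(s)-\int_0^sg_a(r,Y_a,Z_a)dr+\int_0^sZ_adW .
\end{equation}
The first lemma is the verification argument of \cite{HT}, in the form that we need.

\begin{lemma}\label{lem:regret}
For admissible $a$, put $\Delta=U-Y_a$, $v=V-Z_a$ and $F=g_a(\cdot,U,V)-g_a(\cdot,Y_a,Z_a)$. Then $\Delta\ge0$, $\Delta(T)=0$ and
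\begin{equation}\label{Delta}
\Delta(s)+R(s)=J(a)-Y_{a_0}(0)-\int_0^sF\,dr+\int_0^sv\,dW .
\end{equation}
Optimal strategies exist. They are exactly the strategies with $R(T)=0$, and their cost is $Y_{a_0}(0)$.
\end{lemma}
\begin{proof}
Subtracting \eqref{along} from \eqref{switched} gives \eqref{Delta}. By (A1),
\begin{equation}\label{linear}
F=\varrho\Delta+\beta'\cdot v,\qquad|\varrho|\le\gamma,\quad|\beta'|\le\gamma(1+2|Z_a|+|v|).
\end{equation}
Hence $\Delta(s)=E^{\beta'}[\int_{(s,T]}e^{\int_s^r\varrho}\,dR(r)\,|\,\cF_s]\ge0$. So $J(a)-Y_{a_0}(0)=\Delta(0)+R(0)$ is nonnegative, and it vanishes exactly when $R(T)=0$. Any strategy with $R(T)=0$ is admissible, as $(Y_a,Z_a)$ then solves \eqref{switched}.

To obtain such a strategy, let $\tau_j$ be the first time from $\tau_{j-1}$ on at which $D_{a_{j-1},p}=0$ for some $p\ne a_{j-1}$, and let $a_j$ be the least such $p$. Suppose that all the $\tau_j$ are finite, so that they converge. Any $n+1$ consecutive modes contain a loop, along which the slacks sum to zero. By continuity of $Y$, this sum differs by $o(1)$ from the cost of the loop as $j\to\infty$. This contradicts (A2). Thus $N^a<\infty$, and $R(T)=0$ by the last line of \eqref{BSDE}.
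\end{proof}

Now fix an optimal $a$ and write $N=N^a$. We cut its path of modes into maximal geodesics, called \emph{legs}. Let $j_1=1$, and let $j_{r+1}$ be the least $j\in(j_r,N]$ for which $a_{j_r-1},\ldots,a_j$ is not a geodesic. The $r$-th leg starts from the mode $\iota_r=a_{j_r-1}$ at the stopping time $\sigma_r=\tau_{j_r}$. We set $\sigma_r=\infty$ if there is no $r$-th leg. Under (A4), $\sigma_r=\tau_r$.

Let $M$ be the number of legs. The walk $\iota_1,\ldots,\iota_M,a(T)$ decomposes into cycles and fewer than $n$ further edges. Therefore
\begin{equation}\label{count}
N\le\ell M+n^2 .
\end{equation}
For $s\in[\sigma_r,T]$ define
\[
G_r(s)=Y_a(s)+\sum_{j\ge j_r}k_{a_{j-1},a_j}\ind_{\{\tau_j\le s\}}-Y_{\iota_r}(s),\qquad
\rho_r=\inf\{s\ge\sigma_r:G_r(s)=\delta\},
\]
with $\inf\emptyset=\infty$. Put $\zeta=Z_a-Z_{\iota_r}$ on $[\sigma_r,\sigma_{r+1})$ and $\zeta=0$ before $\sigma_1$.

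\begin{lemma}\label{lem:legs}
The process $G_r$ is continuous and nonnegative, $G_r(\sigma_r)=0$, and $\rho_r\le\sigma_{r+1}$. On $[\sigma_r,\rho_r\wedge T]$,
\begin{equation}\label{dG}
dG_r\le\big[g_{\iota_r}(s,Y_{\iota_r},Z_{\iota_r})-g_a(s,Y_a,Z_{\iota_r})\big]ds+\big[g_a(s,Y_a,Z_a-\zeta)-g_a(s,Y_a,Z_a)\big]ds+\zeta\, dW .
\end{equation}
\end{lemma}
\begin{proof}
Every switch of $a$ has zero slack, so $G_r$ is continuous and starts from $0$. Inequality \eqref{dG} follows from \eqref{along} with $R=0$ and from $dK_{\iota_r}\ge0$. By (A3), the sum in the definition of $G_r(s)$ is at least $k_{\iota_r,a(s)}$, so $G_r\ge D_{\iota_r,a}\ge0$. At $s=\sigma_{r+1}\le T$, with $p=a_{j_{r+1}}$, that sum is at least
\[
k_{\iota_r,\iota_{r+1}}+k_{\iota_{r+1},p}+k_{p,a(s)}\ge\delta+k_{\iota_r,p}+k_{p,a(s)}\ge\delta+k_{\iota_r,a(s)},
\]
because the step to $p$ destroys the geodesic property. Hence $G_r(\sigma_{r+1})\ge\delta$.
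\end{proof}

By (A1), the second bracket in \eqref{dG} equals $-\beta^0\cdot\zeta$ for a process $\beta^0$ with $|\beta^0|\le\gamma(1+2|Z|)$. We take $\beta^0=0$ when the generators do not depend on $z$.

\subsection{The Poisson bound}
\begin{proof}[Proof of Theorem \ref{thm:poisson}]
\textbf{Step 1.} We prove (i) with $\tilde P=P^{\beta^0}$. Put $\lambda=\Lambda/\delta$, $\rho_0=0$ and
\[
X(s)=\delta^{-1}\sum_{r\ge1}G_r(s\wedge\rho_r)\ind_{\{s\ge\sigma_r\}} .
\]
By Lemma \ref{lem:legs}, $X$ is continuous, starts from $0$, and stays in $[r-1,r]$ on $[\rho_{r-1},\rho_r]$. Moreover $dX\le\lambda\,ds+d\mathcal M$ for a $\tilde P$-local martingale $\mathcal M$. If $N(t)$ counts the switches up to time $t$, then $X(t)\ge(N(t)-1)^+$.

By monotone convergence we may assume that $\phi$ has bounded increments. Fix $t\le T$. Let $u(s,j)=E[\phi(j+\Pi_{\lambda(t-s)})]$ for integers $j\ge0$, and interpolate linearly in the second variable. The differences $\nabla u(s,j)=u(s,j+1)-u(s,j)$ are nonnegative and non-decreasing in $j$, and $\partial_su(s,j)=-\lambda\nabla u(s,j)$. So for $x\in[0,1]$,
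\[
\partial_su(s,j+x)=-\lambda\big[(1-x)\nabla u(s,j)+x\nabla u(s,j+1)\big]\le-\lambda\nabla u(s,j).
\]
Apply It\^o's formula on each $[\rho_{r-1},\rho_r]$, where $u$ is affine in the space variable. It shows that $u(s,X(s))$, stopped at any $\rho_r$, is a bounded $\tilde P$-supermartingale on $[0,t]$. Fatou's lemma gives
\begin{equation}\label{icxt}
\tilde E\big[\phi((N(t)-1)^+)\big]\le E[\phi(\Pi_{\lambda t})].
\end{equation}

\noindent\textbf{Step 2.} Let $g_i=h_i(t)$, so that $J(a)=E[\int_0^Th_a\,ds+A(T)+\xi_{a(T)}]$. Drop all switches of an optimal strategy after the $m$-th. By (A1) and (A3), this does not increase $A(T)+\xi_{a(T)}$. It raises the running cost by at most $\Lambda(T-\tau_{m+1})^+$. So, if $\phi(m)=1$, \eqref{icxt} yields
\[
L_m\le\Lambda\int_0^TP(N(t)>m)\,dt\le\delta\int_0^\mu E[\phi(\Pi_x)]\,dx .
\]
The choice $\phi(j)=\binom jm$ has $E[\phi(\Pi_x)]=x^m/m!$ and gives the first bound in \eqref{exact}. For the last bound, take $\phi(j)=(j-m+1)^+$ and $q=\mu/(m+1)<1$, and use
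\[
E[\phi(\Pi_x)]\le\frac{P(\Pi_x=m)}{(1-q)^2}\quad(x\le\mu),\qquad
\int_0^\mu P(\Pi_x=m)\,dx=P(\Pi_\mu>m)\le\frac{P(\Pi_\mu=m+1)}{1-q}.
\]

\noindent\textbf{Step 3.} We construct nearly extremal problems. Take $n=2$, $k_{1,2}=k_{2,1}=\frac12$, $T=1$ and $a_0=1$, so that $\delta=1$. Cut $[0,1]$ into $S\ge\mu+2$ equal periods. Call the last fraction $1/S$ of each period idle and the rest active, and put $\varepsilon=\mu(1-1/S)/S$.

A reference strategy $a^\circ$ switches to mode $2$ at time $0$. At the end of period $l$ it switches again (a \emph{flip}) if $\chi_l=1$. Here $\chi_l$ is a Bernoulli variable generated from the increment of $W$ over the idle part of that period. Its conditional probability $q_l\le\varepsilon$ is a function of $\chi_1,\ldots,\chi_{l-1}$ chosen below, and always $q_S=0$. Let $h_p(t)=\mu\ind_{\{p\ne a^\circ(t)\}}$ at active times and $h_p(t)=0$ at idle times, and let $\xi_p=k_{p,a^\circ(1)}$.

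For an admissible $a$, let $I_l$ be the indicator that $a\ne a^\circ$ throughout the active part of period $l$. We claim that
\begin{equation}\label{compare}
J(a)-J(a^\circ)\ge E\sum_lI_l(\varepsilon-\chi_l)=E\sum_lI_l(\varepsilon-q_l).
\end{equation}
The running cost of $a$ is at least $\varepsilon\sum_lI_l$. Next, take the sequence of modes of $a^\circ$ and, for each $l$ with $I_l\chi_l=1$, delete the entry occupied during period $l$. The strategy $a$ visits the remaining entries in order, except perhaps the last, which the terminal cost accounts for. Each deletion lowers the switching cost of the sequence by at most $1$. This proves the inequality in \eqref{compare}. The equality holds because $I_l$ is known before $\chi_l$ is drawn. In particular $a^\circ$ is optimal.

With $q_l=\varepsilon$ for $l<S$, the variable $N^{a^\circ}-1$ is binomial and converges in law to $\Pi_\mu$ as $S\to\infty$. By Fatou's lemma, \eqref{icx} is sharp.

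\noindent\textbf{Step 4.} For the lower bound in \eqref{exact}, allow only $m$ flips. Put $u_l=(S-l)\varepsilon$. If $j\ge1$ flips remain at the start of period $l<S$, let
\[
q_l=\frac{\varepsilon}{1+u_l^j/j!}.
\]
If none remain, let $q_l=0$. Let $l^*$ be the period ending with the $m$-th flip, or $l^*=S$ if there is none, and put $\Theta=u_{l^*}$. Suppose that $j$ flips remain and one of them occurs at the end of period $l$. Since every flip has conditional probability at most $\varepsilon$, the conditional mean of $\Theta$ at that moment is at most $\varepsilon^j\binom{S-l}{j}\le u_l^j/j!$.

Let $N^a\le m$. If $m$ flips occur and $I_l\chi_l=0$ for all $l$, then $a$ has used all its switches before the last flip. In that case $I_l=1$ for every $l>l^*$. Hence in all cases $\varepsilon\sum_{l>l^*}I_l\ge\Theta(1-\sum_{l\le l^*}I_l\chi_l)$, and \eqref{compare} gives
\[
J(a)-J(a^\circ)\ge E[\Theta]+E\sum_{l\le l^*}I_l\big(\varepsilon-\chi_l(1+\Theta)\big)\ge E[\Theta].
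\]
The last inequality follows from the choice of $q_l$, as the event $\{l\le l^*\}$ is known at the start of period $l$. Summing over the flip periods $l_m<\cdots<l_1$, we get
\[
L_m\ge E[\Theta]\ge(1-\varepsilon)^S\varepsilon^{m+1}\sum_{1\le l_m<\cdots<l_1<l_0\le S}\exp\Big(-\sum_{j=1}^m\frac{u_{l_j}^j}{j!}\Big).
\]
As $S\to\infty$, the right side tends to
\[
P(\Pi_\mu=m+1)\;E\exp\Big(-\sum_{j=1}^m\frac{x_j^j}{j!}\Big),
\]
where $x_0<\cdots<x_m$ are the order statistics of $m+1$ independent uniform points in $[0,\mu]$. We have $E[x_j^j]\le\mu^{j-1}E[x_j]=\mu^j(j+1)/(m+2)$ and $\sum_{j\ge1}(j+1)\mu^j/j!=(1+\mu)e^\mu-1$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Upper bounds for quadratic generators}
We keep the optimal strategy and the notation of subsection 2.1.

\begin{lemma}\label{lem:tail}
Let $\|\beta\cdot W\|_{BMO}\le B$ with $B>0$. Then $P^\beta(N>m)\le Ce^{-cm}$. If moreover (A5) holds with $\alpha<2$ and
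\begin{equation}\label{compatible}
g_a(s,Y_a,Z_a-\zeta)-g_a(s,Y_a,Z_a)\le-\beta\cdot\zeta+B(1+|\zeta|^2),
\end{equation}
then $P^\beta(N>m)\le C^{m+1}(m!)^{-\nu/\ell}$. The constants depend on $\beta$ only through $B$.
\end{lemma}
\begin{proof}
By \eqref{along} and \eqref{Kaz}, $E^\beta[A(T)-A(\tau)|\cF_\tau]\le C$ for all stopping times $\tau\le T$. The switches made at a single instant have zero slack, so their total cost is at most $\max k_{i,j}$. Therefore $E^\beta[N-j|\cF_{\tau_j}]\le C$ on $\{N\ge j\}$. For an integer $q\ge2C$, Markov's inequality gives $P^\beta(N\ge j+q)\le\frac12P^\beta(N\ge j)$. This proves the first claim.

For the second, \eqref{dG}, \eqref{compatible}, (A1) and (A5) give, on $[\sigma_r,\rho_r\wedge T]$,
\[
dG_r\le\big(C(1+|Z|^\alpha)+B|\zeta|^2\big)ds+\zeta\,dW^\beta .
\]
So the bounded nonnegative process $1-e^{-2BG_r}$ starts from $0$ and has $P^\beta$-drift at most $C(1+|Z|^\alpha)$. Stop it at $\rho_r\wedge(\sigma_r+t)\wedge T$ and recall that $\rho_r\le\sigma_{r+1}$. On $\{\sigma_r\le T\}$ we obtain, for every $t>0$,
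\[
(1-e^{-2B\delta})\,P^\beta(\sigma_{r+1}\le\sigma_r+t\,|\,\cF_{\sigma_r})\le C\,E^\beta\Big[\int_{\sigma_r}^{(\sigma_r+t)\wedge T}(1+|Z|^\alpha)ds\,\Big|\,\cF_{\sigma_r}\Big]\le Ct^\nu,
\]
using H\"older's inequality and \eqref{Kaz}. Integration against $xe^{-xt}dt$ gives $E^\beta[e^{-x(\sigma_{r+1}-\sigma_r)}|\cF_{\sigma_r}]\le Cx^{-\nu}$ for $x>0$. Consequently
\[
P^\beta(M>r)\le e^{xT}E^\beta[e^{-x\sigma_{r+1}}]\le e^{xT}(Cx^{-\nu})^r .
\]
Taking $x=r$, we get $P^\beta(M>r)\le C^rr^{-\nu r}$ for $r\ge1$. By \eqref{count}, $N>m$ implies $M>\lfloor(m-n^2)/\ell\rfloor$. Stirling's formula gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1.} Let $\Delta,v,F$ be the processes of Lemma \ref{lem:regret} for the strategy that keeps only the first $m$ switches of $a$. Put $\tau=\tau_{m+1}\wedge T$. This strategy agrees with $a$ before $\tau$ and has no regret on $[0,\tau]$. Thus $L_m\le\Delta(0)$, and $d\Delta=-F\,ds+v\,dW$ on $[0,\tau]$.

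After $\tau$ it makes no switch, so linearizing \eqref{switched} gives $|U(\tau)|\le e^{\gamma T}(\|\xi\|_\infty+\gamma T)$. On $\{N\le m\}$ we have $\tau=T$. Hence
\[
0\le\Delta(\tau)\le C\ind_{\{N>m\}}.
\]
Take $\beta'$ from \eqref{linear} on $[0,\tau]$ and set it to zero afterwards. Then $0\le\Delta\le C$ on $[0,\tau]$, and
\begin{equation}\label{losstail}
L_m\le C\,P^{\beta'}(N>m).
\end{equation}
On $[0,\tau]$ we have $|F|\le C(1+|Z|^2+|v|^2)$. It\^o's formula for $e^{C'\Delta}$ with $C'$ large therefore bounds the $BMO$ norm of $(v\ind_{[0,\tau]})\cdot W$ uniformly in $m$. The same then holds for $\beta'\cdot W$.

\noindent\textbf{Step 2.} Assertion (iii) follows from \eqref{losstail} and the first part of Lemma \ref{lem:tail}, applied to $\beta'$ and to $0$. The process $\beta^0$ satisfies \eqref{compatible}, and by \eqref{Kaz} both $P^{\beta'}(N>m)$ and $P(N>m)$ are at most $CP^{\beta^0}(N>m)^\vartheta$. This proves (ii).

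\noindent\textbf{Step 3.} Under (A6) the power $\vartheta$ can be avoided. Set
\[
\beta=\pi_a(\cdot,Y_a,Z_a)+\gamma\frac v{|v|}\ind_{\{v\ne0\}}\ind_{[0,\tau]} .
\]
By (A6), the left side of \eqref{compatible} is at most $-\beta\cdot\zeta+2\gamma|\zeta|+\gamma|\zeta|^2$. So Lemma \ref{lem:tail} applies to $\beta$ with $B$ independent of $m$. It applies in the same way to $\pi_a(\cdot,Y_a,Z_a)$, which gives the bound on $P^*(N>m)$.

On $[0,\tau]$, (A1) and (A6) also give $F\le\gamma\Delta+\beta\cdot v+\gamma|v|^2$. Therefore the bounded process $\Psi=e^{2\gamma\Delta}-1$ satisfies
\[
d\Psi\ge-2\gamma^2\Delta e^{2\gamma\Delta}ds+2\gamma e^{2\gamma\Delta}v\,dW^\beta\ge-C\Psi\,ds+2\gamma e^{2\gamma\Delta}v\,dW^\beta .
\]
It follows that $2\gamma L_m\le\Psi(0)\le e^{CT}E^\beta[\Psi(\tau)]\le CP^\beta(N>m)$. Lemma \ref{lem:tail} now gives (i).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
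We build a solution that forces the controller along a prescribed sequence of modes, and we take $\xi=Y(T)$.

\medskip\noindent\textbf{Step 1. Points of the domain.} For a probability vector $w$ on the modes, put
\[
y_p(w)=\frac1\kappa\log\sum_jw_je^{\kappa k_{p,j}}\quad(\kappa>0),\qquad y_p(w)=\sum_jw_jk_{p,j}\quad(\kappa=0).
\]
For $\kappa>0$, the slack $y_q(w)+k_{p,q}-y_p(w)$ equals $\kappa^{-1}\log\sum_j\tilde w_je^{\kappa\delta_{p,q,j}}$, where $\tilde w$ is the probability vector proportional to $(w_je^{\kappa k_{p,j}})_j$. Put $\delta'=\delta\exp(-\kappa\max k_{i,j})$. By Jensen's inequality, or directly if $\kappa=0$,
\begin{equation}\label{slack}
y_q(w)+k_{p,q}-y_p(w)\ge\delta'\sum_{j:\ \delta_{p,q,j}>0}w_j ,
\end{equation}
and the left side vanishes if the sum does. In particular, every switch out of $p$ has slack at least $\delta'w_p$.

Extend a cycle attaining \eqref{ell} to a periodic sequence $i_0,i_1,\ldots$, and take $a_0=i_0$. For each $s$, fix a geodesic from $i_{s-1}$ to $i_s$ with $\ell_{i_{s-1},i_s}$ steps. If $p\to q$ is one of its steps, then
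\begin{equation}\label{step}
\delta_{p,q,q}=\delta_{p,q,i_s}=0,\qquad\delta_{p,p',q}>0\quad\text{for }p'\notin\{p,q\}.
\end{equation}
Indeed, if $\delta_{p,p',q}=0$, then inserting $p'$ would give a geodesic with more steps.

\medskip\noindent\textbf{Step 2. The solution.} We set $Y_p=X+y_p(w)$ for continuous processes $X$ and $w$ defined as follows. Write $e_j$ for the unit mass at $j$. On $[0,T/2]$, let $X=0$ and $w=e_{i_0}$. Use $W(T/2)$ to draw an integer $S\ge1$ with $P(S=r)=2^{-r}$, and put
\[
t_0=\frac{\min\{1,T/(4n)\}}{S},\qquad z_0=t_0^{-1/2},\qquad\eta=\frac{t_0^\nu}3 .
\]
From time $T/2$ we run $S$ stages, each made of at most $2n$ cells of length $t_0$. With $i=i_{s-1}$ and $j=i_s$, stage $s$ starts from $w=e_i$ and has three parts.
\begin{itemize}
\item[(a)] In one cell, mass $\eta$ moves from $i$ to $j$ at constant speed.
\item[(b)] In the next cell, the \emph{coin cell}, $w=(1-x)e_i+xe_j$ with $x(t)=(1-\eta)P(\text{heads}\,|\,\cF_t)$. Here heads is an event of conditional probability $\eta/(1-\eta)$, generated from the increment of $W$ over the cell. Thus $dx=\varsigma\,dW$ for some $\varsigma$, and $x$ moves from $\eta$ to $1-\eta$ (heads) or to $0$ (tails).
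\item[(c)] Each step $p\to q$ of the geodesic from $i$ to $j$, taken in order, uses two cells. In the first, the mass $\eta$ at $p$ moves to $q$ at constant speed. In the second, $w$ is constant and $K_p$ increases by $\eta$ at constant speed.
\end{itemize}
The stage ends with $w=e_j$. The process $K$ increases only as described in (c). In the cells of (a) and (c) we let $dX=z_0dW-\frac\kappa2z_0^2dt$, and elsewhere $X$ is constant. We freeze $X,w,K$ for good as soon as a coin shows tails, $|X|$ reaches $2$, or the last stage ends.

In the cells of (a) and (c), before freezing, put
\[
Z_p=z_0,\qquad H_p=z_0^{-\alpha}\frac{d}{dt}\big(K_p-y_p(w)\big).
\]
Then $|H_p|\le Cz_0^{-\alpha}\eta/t_0\le C$. Put $H_p=0$ at all other times. In a coin cell $e^{\kappa Y_p}$, or $Y_p$ if $\kappa=0$, is affine in $x$. Hence there $dY_p=Z_pdW-\frac\kappa2Z_p^2dt$ with $|Z_p|\le C|\varsigma|$. On $[0,T/2]$ and after freezing, $Z=0$.

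In every case the first line of \eqref{BSDE} holds. The second holds by \eqref{slack}. While $K_p$ increases, $w$ is carried by $\{q,j\}$, so $D_{p,q}=0$ by \eqref{step}. This gives the third line. Since $Y$ is bounded, $(Y,Z,K)$ is a solution.

\medskip\noindent\textbf{Step 3. The switches are forced.} Fix $m$ and put $r=\lfloor m/\ell\rfloor+n+1$. Let $\eta_r$ be the value of $\eta$ on $\{S=r\}$, and let $\varepsilon_r=\eta_r\min\{1,\delta'/2\}$. We claim that on $\{S=r\}$, before freezing and as long as $R<\varepsilon_r$, a strategy makes exactly the prescribed switches.

On $[0,T/2]$ and during (a) and (b), the prescribed mode has weight at least $\eta$. Leaving it would add at least $\delta'\eta$ to $R$. Now consider the two cells of a step $p\to q$, entered in mode $p$. Staying in $p$ throughout would add $\eta$. A switch from $p$ to $p'\ne q$ would add at least $\delta'(w_p+w_q)\ge\delta'\eta$, by \eqref{slack} and \eqref{step}. So the strategy switches to $q$, and it does so when $w_p<\eta/2$. From then until the end of the two cells $w_q>\eta/2$, so it cannot leave $q$. This proves the claim.

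Let $\Gamma_r$ be the event that $S=r$ and all $r$ stages are completed. These stages prescribe at least $\ell(r-n)>m$ switches. Thus, for every strategy,
\begin{equation}\label{forced}
\Gamma_r\subset\{N^a>m\}\cup\{R(T)\ge\varepsilon_r\}.
\end{equation}

\medskip\noindent\textbf{Step 4. The probability of $\Gamma_r$.} Let $\beta\cdot W\in BMO$. Suppose that $\beta=0$ on $[0,T/2]$, that $|\beta|\le C_1|\varsigma|$ in coin cells, and that $|\beta|\le C_1z_0$ in the other cells.

In a coin cell, $e^{2C_1x}$ is a bounded $P^\beta$-submartingale. So heads has conditional $P^\beta$-probability at least $(e^{2C_1\eta}-1)/(e^{2C_1}-1)\ge c\eta$.

In any other cell, rescale time to $[0,1]$. Until freezing, $X$ is then a $P^\beta$-Brownian motion plus a drift bounded by $C_1+\kappa$. Started in $[-1,1]$, it stays in $(-2,2)$ and ends in $[-1,1]$ with conditional probability at least $c$. This follows from the driftless case by Girsanov's theorem and the Cauchy--Schwarz inequality.

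Conditioning cell by cell, and using $\eta_r\ge cr^{-\nu}$ and Stirling's formula, we obtain
\begin{equation}\label{prob}
P^\beta(\Gamma_r)\ge2^{-r}c^{2nr}(c\eta_r)^r\ge c^{m+1}(m!)^{-\nu/\ell}.
\end{equation}
The constants depend on $\beta$ only through $C_1$. The estimate applies to $\beta=0$. It also applies to $\beta=H_a\psi'(Z_a)+\kappa Z_a$, with the same $C_1$ for all strategies $a$. Optimal strategies have $R=0$, so \eqref{forced} proves both tail bounds in (i).

\medskip\noindent\textbf{Step 5. The loss.} Let $N^a\le m$, and take $\beta=H_a\psi'(Z_a)+\kappa Z_a$. Since $\psi'$ is Lipschitz, $F\ge\beta v-C_2v^2$ in Lemma \ref{lem:regret} for a constant $C_2>0$. By \eqref{Delta}, $1-e^{-2C_2(\Delta+R)}$ is a bounded $P^\beta$-supermartingale. With \eqref{forced}, this gives
\[
2C_2\big(J(a)-Y_{a_0}(0)\big)\ge E^\beta\big[1-e^{-2C_2R(T)}\big]\ge(1-e^{-2C_2\varepsilon_r})P^\beta(\Gamma_r).
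\]
As $\varepsilon_r\ge c/r$, \eqref{prob} completes the proof of (i).

\medskip\noindent\textbf{Step 6. Proof of (ii).} Put $f(z)=|z^{(1)}z^{(2)}|$ and fix $B\ge1$. We use the same construction with $\alpha=\kappa=0$ and $i_0=1$, and make three changes. First, $X$ is constant in the cells of (a) and (c), so that $Z=0$ there. Second, the freezing level for $|X|$ is $3B$. Third, in a coin cell we put $s_0=2\log(1/\eta)$ and $z_1=(s_0/t_0)^{1/2}$, and let
\[
dx=z_1^2x\,dt+z_1x\,dW^{(2)},\qquad dX=z_1dW^{(1)}-\tfrac12dx .
\]
The process $x$ starts from $\eta$ and is stopped on reaching $1-\eta$. Heads now means that it reaches this level within the cell.

In a coin cell $Y_i=X+x/2$ and $Y_j=X+(1-x)/2$. So $dY_i=z_1dW^{(1)}$ and $f(Z_i)=0$. Until $x$ is stopped, $Z_j=(z_1,-z_1x)$ and the drift of $Y_j$ is $-z_1^2x=-f(Z_j)$. Afterwards $dY_j=dY_i$. Hence we again have a solution. Step 3 is unchanged, because $w_i\ge\eta$ in coin cells.

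Without stopping, $\log x$ would be a centred Gaussian variable at the end of the cell. So heads has conditional probability at least $\frac12$. Next, a Brownian motion started in $[-B,B]$ stays in $[-2B,2B]$ for a time $s_0\ge2$ and ends in $[-B/2,B/2]$ with probability at least $c_Be^{-C_0s_0/B^2}$, where $C_0$ is an absolute constant. For $s_0\le B^2$ this holds by compactness. For $s_0>B^2$, split the time into pieces of length between $B^2$ and $2B^2$, and use scaling and the Markov property.

The term $-\frac12dx$ moves $X$ by at most $\frac12$ within a cell, and $W^{(1)}$ and $W^{(2)}$ are independent. Thus a stage begun with $|X|\le B$ is completed with $|X|\le B$ with conditional probability at least $\frac12c_B\eta^{2C_0/B^2}$. Choose $B$ so that $2C_0/B^2\le\theta$. Then $P(\Gamma_r)\ge c^{m+1}(m!)^{-\theta}$.

Finally, let $N^a\le m$. Let $\tau$ be the first time at which $R\ge\varepsilon_r$, capped at $T$ on $\{S=r\}$ and at $T/2$ on $\{S\ne r\}$. By Step 3, before $\tau$ the strategy is in mode $i$ during each coin cell. So $f(Z_a)=0$ and $F=f(V)\ge0$ before $\tau$. By \eqref{Delta} and \eqref{forced},
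\[
J(a)-Y_{a_0}(0)\ge E[\Delta(\tau)+R(\tau)]\ge\varepsilon_rP(\Gamma_r).
\]
This proves (ii). \ \rule{0.5em}{0.5em}

\section{Risk-sensitive switching of functional SDEs with a budget}
We now consider the model of \cite[Section 3]{LZ}, without continuity assumptions on the drift and the running cost. The terminal cost $\xi$ is as in (A1), and $k$ satisfies (A2) and (A3). We also assume the following.
\begin{itemize}
\item[(H1)] $X$ is a strong solution of the functional SDE $X(t)=x_0+\int_0^t\sigma(s,X)dW(s)$.
\item[(H2)] The path functionals $b_i(t,X)\in\mathbb R^d$ and $h_i(t,X)\in\mathbb R$ are bounded and predictable.
\end{itemize}
For a strategy $a$, the process $X$ solves $dX=\sigma(s,X)(dW^{b_a}+b_a(s,X)ds)$ under $P^{b_a}$. The cost of $a$ is
\[
\mathcal J(a)=E^{b_a}\Big[\exp\Big(\int_0^Th_a(s,X)ds+A(T)+\xi_{a(T)}\Big)\Big]\in(0,\infty].
\]

\begin{theorem}
Assume (H1) and (H2). Put $\nu=1$ if $b_i$ does not depend on $i$, and $\nu=\frac12$ otherwise.
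\begin{itemize}
\item[(i)] $\mathcal J$ has a minimizer among all strategies from $a_0$. Every minimizer $a^*$ satisfies
\[
P^{b_{a^*}}(N^{a^*}>m)+\log\frac{\inf\{\mathcal J(a):N^a\le m\}}{\mathcal J(a^*)}\le C^{m+1}(m!)^{-\nu/\ell},\qquad m\ge0 .
\]
\item[(ii)] For every $k$ and both values of $\nu$, there are an initial mode and data satisfying (H1) and (H2) for which each term on the left is at least $c^{m+1}(m!)^{-\nu/\ell}$ for all $m$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) The generators $g_i=h_i+b_i\cdot z+\frac12|z|^2$ satisfy (A1), (A5) with $\alpha=2-2\nu$, and (A6) with $\pi_i=b_i+z$. They need not have the form $h_i+f$, so we first solve \eqref{BSDE}.

We use the following case of the existence theorem of \cite{HZ}. Let the generators be uniformly Lipschitz in $(y_i,z_i)$ and vanish at the origin. Let the upper obstacles be $\min_{j\ne i}\Phi_{i,j}(y_j)$, where $\Phi_{i,j}$ is continuous and increasing and $\Phi_{i,j}(y)>y$. Then, for a bounded terminal value satisfying the constraints, the reflected system has a continuous solution $(\hat Y,\hat Z,\hat K)$ with $\sup_t|\hat Y(t)|\in L^2$.

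Put $C_3=\|\xi\|_\infty+T\|h\|_\infty$ and $\varepsilon=e^{-C_3}\min_{i\ne j}(e^{k_{i,j}}-1)$. Apply this result with terminal values $e^{\xi_i}$, generators $h_iy+b_i\cdot z$, and
\[
\Phi_{i,j}(y)=\max\{e^{k_{i,j}}y,\ y+\varepsilon\}.
\]
Since $\hat K_i$ is non-decreasing, $\hat Y_i\le e^{C_3}$. For a lower bound, start from $(t,i)$ and switch at the successive contact times with the obstacle. Each switch lowers $\hat Y_a$ by at least $\varepsilon$, so there are finitely many switches by the loop argument of Lemma \ref{lem:regret}. The process $\exp(\int_t^\cdot h_a\,ds)\hat Y_a$ is a $P^{b_a}$-local supermartingale dominated by an integrable variable. Hence $\hat Y_i(t)\ge e^{-C_3}$. It follows that $\Phi_{i,j}(\hat Y_j)=e^{k_{i,j}}\hat Y_j$. Therefore $Y_i=\log\hat Y_i$, $Z_i=\hat Z_i/\hat Y_i$ and $dK_i=d\hat K_i/\hat Y_i$ define a solution of \eqref{BSDE}.

For any strategy, \eqref{along} now reads
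\begin{equation}\label{tilt}
\exp\Big(\int_0^Th_a\,ds+A(T)+\xi_{a(T)}\Big)=e^{Y_{a_0}(0)+R(T)}\,\mathcal E_T(Z_a\cdot W^{b_a}).
\end{equation}
Thus $\mathcal J(a)=e^{Y_{a_0}(0)}E^{b_a+Z_a}[e^{R(T)}]$, and the minimizers of $\mathcal J$ are the optimal strategies of Lemma \ref{lem:regret}. If $N^a$ is bounded, the same computation with \eqref{switched} gives $\log\mathcal J(a)=J(a)$. So the logarithm in (i) equals $L_m$. For a minimizer, \eqref{tilt} and $A(T)\ge0$ show that $dP^*/dP^{b_{a^*}}\ge e^{-2C_3}$. Theorem \ref{thm:upper}(i) gives the claim.

(ii) Take $d=1$ and $X=W$, and use the construction of subsection 2.4 with $\kappa=1$. For $\nu=1$, take $\psi=1$, $h_i=H_i$ and $b_i=0$. For $\nu=\frac12$, take $\psi(z)=z$, $h_i=0$ and $b_i=H_i$. The bound on $L_m$ is Theorem \ref{thm:lower}(i). The tail bound follows from \eqref{forced} and \eqref{prob} with $\beta=b_{a^*}$.
\end{proof}

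\begin{thebibliography}{99}
\bibitem{BE} P. Briand and R. Elie, A simple constructive approach to quadratic BSDEs with or without delay, \emph{Stochastic Process. Appl.} 123 (2013), 2921--2939.
\bibitem{CL} R. Carmona and M. Ludkovski, Pricing asset scheduling flexibility using optimal switching, \emph{Appl. Math. Finance} 15 (2008), 405--447.
\bibitem{DHP} B. Djehiche, S. Hamad\`ene and A. Popier, A finite horizon optimal multiple switching problem, \emph{SIAM J. Control Optim.} 48 (2009), 2751--2770.
\bibitem{GKP} P. Gassiat, I. Kharroubi and H. Pham, Time discretization and quantization methods for optimal multiple switching problem, \emph{Stochastic Process. Appl.} 122 (2012); arXiv:1109.5256.
\bibitem{HZ} S. Hamad\`ene and J. Zhang, Switching problem and related system of reflected backward SDEs, \emph{Stochastic Process. Appl.} 120 (2010), 403--426.
\bibitem{HJ} B. Hanouzet and J.-L. Joly, Convergence uniforme des it\'er\'es d\'efinissant la solution d'une in\'equation quasi variationnelle abstraite, \emph{C. R. Acad. Sci. Paris S\'er. A} 286 (1978).
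\bibitem{HT} Y. Hu and S. Tang, Multi-dimensional BSDE with oblique reflection and optimal switching, \emph{Probab. Theory Related Fields} 147 (2010), 89--121.
\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.
\bibitem{LZ} P. Luo and M. Zhu, Diagonally quadratic BSDE with oblique reflection and optimal switching, arXiv preprint, November 2021; later version in \emph{Stochastic Process. Appl.} 176 (2024), 104424.
\bibitem{Ma} R. Martyr, Finite-horizon optimal multiple switching with signed switching costs, \emph{Math. Oper. Res.} 41 (2016); arXiv:1411.3971.
\bibitem{RZ} C. Reisinger and Y. Zhang, Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems, \emph{SIAM J. Control Optim.} 58 (2020); arXiv:1901.07841.
\end{thebibliography}

\end{document}
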